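\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Continuous solvability of underdetermined GAVE]{Continuous solvability of underdetermined generalized absolute value equations: Error bounds and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A square generalized absolute value equation (GAVE) $Ax-B|x|=b$ has a solution depending continuously on $b$ exactly when finitely many determinants have the same nonzero sign. We show that no finite test exists for systems with more unknowns than equations. Deciding whether solutions can be chosen continuously for all $b$ is equivalent to the halting problem. This remains true when $A$ and $B$ have entries in $\{-1,0,1\}$ and every $b$ has a solution with $\|x\|_\infty\le 4\|b\|_\infty$. We also prove that a continuous choice can always be replaced by a piecewise linear one, although the best Lipschitz constant has no computable bound in terms of the input size. On the positive side, a global error bound that holds uniformly over all right-hand sides is characterized by a finite sign test, and we prove that it always yields a piecewise linear choice of solutions. For underdetermined systems in general position, a continuous choice exists if and only if the homogeneous equation has a nonzero solution.
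\end{abstract}

\maketitle

\section{Introduction}

Equations that combine linear terms with absolute values appear in complementarity problems, interval analysis and piecewise linear modeling \cite{rohn,survey}. This paper concerns the generalized absolute value equation (GAVE)
\begin{equation}\label{GAVE}
Ax-B|x|=b,
\end{equation}
with $A,B\in\R^{m\times n}$ and $b\in\R^m$, where the absolute value acts entrywise.

For $m=n$, a single condition settles whether \eqref{GAVE} is well posed. Every $b$ has a unique solution if and only if $A+BD$ is nonsingular for all diagonal $D$ with entries in $[-1,1]$ \cite{wushen}, and the solution is then Lipschitz in $b$. Xie, Qi and Han \cite{xqh} took up the corresponding questions for non-square matrices. They showed that unique solvability for all $b$ is impossible when $m\ne n$, and they gave sufficient conditions for solvability and for error bounds.

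When $m>n$, almost every right-hand side has no solution. When $m<n$, uniqueness is lost, but existence and continuous dependence on the data remain meaningful. We call \eqref{GAVE} \emph{continuously solvable} if there is a continuous map $\varphi:\R^m\to\R^n$ with
\begin{equation}\label{section}
A\varphi(b)-B|\varphi(b)|=b
\end{equation}
for all $b$. For $B=0$ this says that $A$ has full row rank, and one can take $\varphi(b)=A^\dagger b$. The property also matters for algorithms. If the iterates of a method depend continuously on $b$ and converge to solutions locally uniformly in $b$, then their limit is such a map $\varphi$.

\subsection{Our contribution}
For $m\le n$ we study the chain of implications
\[
\begin{array}{c}\text{singular value}\\ \text{condition of \cite{xqh}}\end{array}
\Longrightarrow
\begin{array}{c}\text{uniform}\\ \text{error bound}\end{array}
\Longrightarrow
\begin{array}{c}\text{continuously}\\ \text{solvable}\end{array}
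\Longrightarrow
\begin{array}{c}\text{solvable}\\ \text{for every } b.\end{array}
\]
\begin{itemize}
\item[1.] Our main result is that continuous solvability is undecidable for underdetermined systems; see Theorem \ref{thm-main}. Thus it has no necessary and sufficient condition that an algorithm could check, although both of its neighbors in the chain are decidable. The best Lipschitz constant of $\varphi$ has no computable bound, even for matrices with entries in $\{-1,0,1\}$; see Corollary \ref{cor-lip}. In our instances $n-m$ is unbounded and the matrices are not in general position.
\item[2.] We prove that a global error bound with one constant for all $b\in\R^m$ implies continuous solvability; see Theorem \ref{thm-EB}. The proof shows that every such system reduces, at a solution of the homogeneous equation, to a uniquely solvable square GAVE. The implication is false for general piecewise linear maps.
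\item[3.] We show that continuous, Lipschitz and piecewise linear solution maps exist for exactly the same pairs $(A,B)$; see Theorem \ref{thm-PL}. For underdetermined pairs in general position we give a simple exact criterion; see Theorem \ref{thm-generic}.
\end{itemize}

\subsection{Related work}

\subsubsection{Solvability}
The square theory is surveyed in \cite{survey}. For $m<n$, solvability for every $b$ holds if $\sigma_m(MA)>\|MB\|_2$ for some nonsingular $M$ \cite[Theorem 3.5]{xqh}. Chen, Li and Li \cite{cll} gave further sufficient conditions, such as $\operatorname{rank}A=m$ together with $\|A^\dagger B\|_p<1$. Their contraction argument also produces a Lipschitz solution map. Neither condition is necessary.

\subsubsection{Error bounds and selections}
Error bounds for square systems appear in \cite{zh}. The non-square bounds in \cite{xqh} assume either that the homogeneous equation has only the zero solution or that all matrices $A+BD$ have full column rank. An error bound that is uniform in $b$ is a form of metric regularity. It is equivalent to openness for surjective piecewise affine maps \cite{gs}, and our sign test in Proposition \ref{prop-EB} is Mordukhovich's criterion \cite{mord} written out for \eqref{GAVE}.

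Dontchev and Rockafellar \cite{dr} proved that, for variational inequalities over polyhedra, metric regularity forces the solution to be locally unique and Lipschitz. This covers linear complementarity problems. Theorem \ref{thm-EB} is an underdetermined counterpart of their result. Michael's selection theorem \cite{michael} does not apply here, because solution sets need not be convex or even connected.

\subsubsection{Undecidability}
Our reduction starts from the word problem for groups \cite{novikov,boone}. Its translation into the contractibility of a loop in a finite complex is classical. Extension problems for continuous maps are undecidable even for simply connected targets \cite{cadek}, and Franek and Kr\v{c}\'al \cite{fk} deduced that robust satisfiability is undecidable for piecewise linear equations on simplicial complexes. Deriving noncomputable geometric bounds from undecidability is an idea that we take from Nabutovsky \cite{nab}.

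These results do not transfer directly to \eqref{GAVE}. A complex can be encoded by auxiliary equations, but \eqref{section} requires the right-hand sides of those equations to vary as well, which destroys the encoding. In the square case this requirement is strong enough to force bijectivity. The new ingredient in Section \ref{sec-undec} is an encoding that survives every change of the right-hand side.

\subsection{Organization}
Section 2 fixes notation and recalls known results. Section 3 treats solution maps and error bounds, and Section 4 proves undecidability. Section 5 lists some open questions. The longer proofs are in the appendix.

\section{Basic definitions and preliminaries}

\subsection{Basic definitions}
We write $[n]=\{1,\dots,n\}$ and $x^\pm=\max\{\pm x,0\}$. The $i$-th unit vector is $e_i$, the support of $x$ is $\supp x$, and $\dist_{\mathcal S}(x)$ is the Euclidean distance from $x$ to $\mathcal S$. The set $[-I_n,I_n]$ consists of the diagonal matrices with entries in $[-1,1]$, and $\sigma_m$ is the $m$-th largest singular value.

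Put $F(x)=Ax-B|x|$ and $\mathcal X_b=F^{-1}(b)$. With $p_i=F(e_i)$ and $q_i=F(-e_i)$,
\begin{equation}\label{sep}
F(x)=\sum_{i=1}^n\left(x_i^+p_i+x_i^-q_i\right).
\end{equation}
For each $x$, the map $F$ is linear on the cone
\[
O(x)=\{x'\mid \supp x'\subseteq\supp x,\ x_i'x_i\ge0\text{ for all } i\}.
\]
A continuous map is \emph{piecewise affine} if it is affine on each of finitely many polyhedra covering its domain. It is \emph{piecewise linear} if it is also positively homogeneous. A piecewise linear map on $\R^m$ is Lipschitz.

\begin{definition}
A \emph{solution map} on $U\subseteq\R^m$ is a map $\varphi:U\to\R^n$ satisfying \eqref{section}. The GAVE \eqref{GAVE} has a \emph{uniform error bound} if every $\mathcal X_b$ is nonempty and there is $\kappa>0$ with
\[
\kappa\dist_{\mathcal X_b}(x)\le\|Ax-B|x|-b\|_2\qquad\text{for all }x\in\R^n,\ b\in\R^m .
\]
\end{definition}

The original system has $m,n\ge1$. The reduced systems of Section \ref{sec-red} may have no equations or no unknowns, and we then use $\R^0=\{0\}$.

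\subsection{Some useful lemmas}

\begin{lemma}[\cite{wushen}, Theorem 3.2]\label{lem-WS}
Let $m=n$. Then $F$ is bijective if and only if $A+BD$ is nonsingular for every $D\in[-I_n,I_n]$.
\end{lemma}

\begin{lemma}[Borsuk's homotopy extension theorem; see \cite{hu}, Chapter IV]\label{lem-Borsuk}
Let $Y$ be a compact metric space, $Y_0\subseteq Y$ a closed set, and $X$ a finite simplicial complex. Let $f:Y\to X$ and $g:Y_0\to X$ be continuous. If $g$ is homotopic to $f|_{Y_0}$, then $g$ has a continuous extension to $Y$ that is homotopic to $f$.
\end{lemma}

\begin{lemma}[Novikov, Boone]\label{lem-NB}
From a Turing machine one can compute a finite connected simplicial complex $X$ of dimension two and distinct vertices $v_0,v_1,v_2,o$ with the following properties. The vertices $v_0,v_1,v_2$ are pairwise adjacent, and the loop $v_0v_1v_2v_0$ is null-homotopic in $X$ if and only if the machine halts.
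\end{lemma}

\begin{proof}
The proof of the Novikov--Boone theorem provides a finite group presentation and a word that is trivial exactly when the machine halts \cite[Chapter 12]{rotman}. Triangulate the presentation complex and represent the word by an edge loop. Attach a triangulated cylinder along this loop, with three new vertices on its free boundary circle. This does not change the homotopy type.
\end{proof}

We also use Tarski's theorem that the first-order theory of the ordered field of real numbers is decidable \cite{tarski}. In particular, solvability of \eqref{GAVE} for every $b$ is decidable for rational $A$ and $B$.

\section{Continuous solvability and error bounds}

\subsection{Solution maps}
The existence of a solution map does not depend on how much regularity is demanded. The proof is in Appendix \ref{app-PL}.

\begin{theorem}\label{thm-PL}
For any $A,B\in\R^{m\times n}$, the following statements are equivalent.
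\begin{itemize}
\item[(i)] There is a continuous solution map on a neighborhood of the origin.
\item[(ii)] There is a continuous solution map on $\R^m$.
\item[(iii)] There is a Lipschitz solution map on $\R^m$.
\item[(iv)] There is a piecewise linear solution map on $\R^m$.
\end{itemize}
\end{theorem}

For square systems we recover the classical condition.

\begin{corollary}\label{cor-square}
Let $m=n$. Then \eqref{GAVE} is continuously solvable if and only if $A+BD$ is nonsingular for every $D\in[-I_n,I_n]$.
\end{corollary}

\begin{proof}
A piecewise linear solution map $\varphi$ is injective, so its image is open by invariance of domain. The image is also a cone containing $0$, so it equals $\R^n$. Hence $F=\varphi^{-1}$ is bijective. Conversely, a bijective $F$ has a continuous inverse, again by invariance of domain. Now apply Lemma \ref{lem-WS}.
\end{proof}

The determinant of $A+BD$ is affine in each diagonal entry of $D$. The condition therefore says that its $2^n$ values at the matrices $D$ with diagonal entries $\pm1$ have the same nonzero sign.

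\subsection{Reduced systems and general position}\label{sec-red}
For $z\in\R^n$ with support $S$, put
\[
J_z=A-B\operatorname{diag}(\operatorname{sign}z),\qquad L_z=\{J_z\eta\mid\supp\eta\subseteq S\}.
\]
Thus $L_z$ is spanned by the $p_i$ with $z_i>0$ and the $q_i$ with $z_i<0$. Let $\Pi_z$ be the orthogonal projection onto $L_z^\perp$. The \emph{reduced system} at $z$ is the map
\[
F_z(\xi)=\Pi_zF(\xi),\qquad \supp\xi\cap S=\emptyset .
\]
In an orthonormal basis of $L_z^\perp$, it is a GAVE with $m-\dim L_z$ equations and $n-\operatorname{card}(S)$ unknowns.

\begin{lemma}\label{lem-red}
Suppose that $F(z)=0$.
\begin{itemize}
\item[(i)] If $F_z$ is continuously solvable, then so is $F$.
\item[(ii)] If $F_z(\xi)=0$ for some $\xi\ne0$, then $\mathcal X_0$ contains a vector whose support strictly contains $\supp z$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume $z\ne0$, since $F_0=F$. Let $\xi$ vanish on $S$ and let $\eta$ vanish off $S$. For $T\ge\|\eta\|_\infty/\min_{i\in S}|z_i|$ we have $\eta+Tz\in O(z)$, so
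\[
F(\xi+\eta+Tz)=F(\xi)+J_z\eta .
\]
For (i), choose $\xi$ continuously in $b$ with $F_z(\xi)=\Pi_zb$. Then $b-F(\xi)\in L_z$, and we can choose $\eta$ linearly in this vector with $J_z\eta=b-F(\xi)$. Take the smallest allowed $T$. For (ii), choose $\eta$ with $J_z\eta=-F(\xi)$ and take $T$ large.
\end{proof}

For $m<n$, call $(A,B)$ \emph{in general position} if any $m$ columns of $A+BD$ are linearly independent whenever $D$ is diagonal with entries $\pm1$. Almost every pair has this property.

\begin{theorem}\label{thm-generic}
Let $m<n$. If \eqref{GAVE} is continuously solvable, then $Ax-B|x|=0$ has a nonzero solution. For pairs in general position, the converse also holds.
\end{theorem}

\begin{proof}
A continuous solution map sends the unit sphere of $\R^m$ into $\R^n\setminus\{0\}$. This restriction is null-homotopic there, because $m<n$. If $\mathcal X_0=\{0\}$, composing the homotopy with $F$ would contract the unit sphere inside $\R^m\setminus\{0\}$, which is impossible.

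Conversely, let $F(z)=0$ with $z\neq0$. In general position $z$ has more than $m$ nonzero entries, so $L_z=\R^m$. The reduced system has no equations, and Lemma \ref{lem-red}(i) applies.
\end{proof}

In particular, for $m<n$ the hypothesis $\mathcal X_0=\{0\}$ of the error bound in \cite[Theorem 3.7]{xqh} rules out continuous solvability. The constant in that bound may depend on $b$. We now turn to bounds whose constant does not.

\subsection{Error bounds}
We include a direct proof of the following special case of Mordukhovich's criterion.

\begin{proposition}\label{prop-EB}
The GAVE \eqref{GAVE} has a uniform error bound if and only if for every nonzero $y\in\R^m$ there is an index $i$ with
\begin{equation}\label{sign}
(y^\top p_i)(y^\top q_i)\ne0\quad\text{and}\quad\min\{y^\top p_i,\,y^\top q_i\}<0 .
\end{equation}
In that case every reduced system $F_z$ also has a uniform error bound.
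\end{proposition}

\begin{proof}
Condition \eqref{sign} says that $t\mapsto t^+y^\top p_i+t^-y^\top q_i$ has no local minimizer. By \eqref{sep}, it holds for some $i$ if and only if $y^\top F$ has no local minimizer.

Assume the error bound, and fix $x$ and $y\neq0$. For small $\varepsilon>0$, the right-hand side $F(x)-\varepsilon y$ has a solution at distance $O(\varepsilon)$ from $x$. So $x$ is not a local minimizer of $y^\top F$.

Conversely, assume the sign condition. For $\|y\|_2=1$, consider the smallest one-sided derivative of $y^\top F$ at $x$ along the directions $\pm e_i$. It is negative, it is continuous in $y$, and it depends on $x$ only through $\operatorname{sign}x$. Hence it is at most $-2\kappa$ for some constant $\kappa>0$. Given $x$ and $b$, let $\bar x$ minimize the coercive function
\[
x'\mapsto\|F(x')-b\|_2+\kappa\|x'-x\|_2 .
\]
If $F(\bar x)\ne b$, taking $y=(F(\bar x)-b)/\|F(\bar x)-b\|_2$ gives a direction in which this function has derivative at most $-\kappa$. Therefore $F(\bar x)=b$, and comparison with $x'=x$ gives $\kappa\|\bar x-x\|_2\le\|F(x)-b\|_2$.

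Finally, if $0\neq y\in L_z^\perp$, then \eqref{sign} fails for all $i\in\supp z$. So it holds for an index outside $\supp z$, which is the sign condition for $F_z$.
\end{proof}

The sign condition is decidable for rational data. The next lemma, proved in Appendix \ref{app-zero}, is the key to its consequences.

\begin{lemma}\label{lem-zero}
If $m<n$ and \eqref{GAVE} has a uniform error bound, then $\mathcal X_0\ne\{0\}$.
\end{lemma}

\begin{theorem}\label{thm-EB}
Suppose that \eqref{GAVE} has a uniform error bound. Let $z\in\mathcal X_0$ have maximal support with respect to inclusion. Then the reduced system $F_z$ is square and bijective. Consequently, \eqref{GAVE} has a piecewise linear solution map on $\R^m$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop-EB}, $F_z$ has a uniform error bound. It is therefore surjective, so it has at least as many unknowns as equations. By Lemma \ref{lem-red}(ii), it vanishes only at the origin. Lemma \ref{lem-zero} now shows that it is square.

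We next check that any square system $F$ with a uniform error bound is bijective. If $D$ has diagonal entries $\pm1$, then the $i$-th column of $A+BD$ is $p_i$ or $-q_i$. A nonzero left null vector would violate \eqref{sign} for every $i$, so $A+BD$ is nonsingular.

Suppose that two such matrices $D$ differ only in position $i$. Expanding along that column, the two determinants equal $y^\top p_i$ and $-y^\top q_i$, where $y\ne0$ is orthogonal to the other columns. For both $y$ and $-y$, only the index $i$ can satisfy \eqref{sign}. Hence $(y^\top p_i)(y^\top q_i)<0$, and the two determinants have the same sign. So all $2^n$ determinants have the same sign, and Lemma \ref{lem-WS} applies.

Thus $F_z$ is bijective and has a continuous inverse. The last assertion follows from Lemma \ref{lem-red}(i) and Theorem \ref{thm-PL}.
\end{proof}

\begin{remark}
{\bf (R1)} Suppose that $m\le n$ and $\sigma_m(MA)>\|MB\|_2$ for a nonsingular $M$. Then $\|A^\top y\|_2>\|B^\top y\|_2$ for all $y\ne0$, so $(y^\top p_i)(y^\top q_i)<0$ for some $i$. The condition of \cite{xqh} therefore gives a uniform error bound.

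{\bf (R2)} The reduced system cannot be replaced by a choice of $m$ columns, even under that condition. Let $A$ have the columns $(\cos(j\pi/3),\sin(j\pi/3))^\top$, $j=0,1,2$. Let $B=0.9RA$, where $R$ is the rotation by $\pi/2$. Then $\|B\|_2=0.9\,\sigma_2(A)$. Since $\arctan0.9>\pi/6$, any two columns of $A+BD$ are parallel for some $D\in[-I_3,I_3]$.

{\bf (R3)} Theorem \ref{thm-EB} relies on the separable form \eqref{sep}. A piecewise linear version of the map $\zeta\mapsto\zeta^2$ on the complex plane has a uniform error bound but no continuous right inverse.

{\bf (R4)} The converse of Theorem \ref{thm-EB} fails. The equation $x_1^+-x_2^+=b$ has the solution map $b\mapsto(b^+,b^-)$ and violates the sign condition.
\end{remark}

\section{Undecidability of continuous solvability}\label{sec-undec}

\begin{theorem}\label{thm-main}
The set of rational pairs $(A,B)$ for which \eqref{GAVE} is continuously solvable is recursively enumerable and undecidable. More precisely, from any Turing machine one can compute matrices $A,B\in\{-1,0,1\}^{m\times n}$ with $m<n$ such that the following statements hold.
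\begin{itemize}
\item[(i)] Every $b\in\R^m$ has a solution with $\|x\|_\infty\le4\|b\|_\infty$.
\item[(ii)] If the machine halts, there is a piecewise linear solution map on $\R^m$.
\item[(iii)] If the machine does not halt, there is no continuous solution map on any neighborhood of the origin.
\end{itemize}
\end{theorem}

\subsection{The construction}
Let $X,v_0,v_1,v_2,o$ be given by Lemma \ref{lem-NB}. Let $Q\subset\R^2$ be the boundary of the hexagon with vertices
\[
u_0=(1,0),\quad u_1=(1,1),\quad u_2=(0,1),\quad u_{j+3}=-u_j,
\]
with indices modulo $6$. These satisfy $u_j=u_{j-1}+u_{j+1}$. The hexagon is the unit ball of the norm $\|(\alpha,\alpha')\|_Q=\max\{|\alpha|,|\alpha'|,|\alpha-\alpha'|\}$.

An \emph{arc} is a set $J$ of three consecutive indices. Put
\[
(\gamma_0,\dots,\gamma_5)=(v_0,v_0,v_1,v_1,v_2,v_2).
\]
For every arc $J$, the set $\gamma_J=\{\gamma_j\mid j\in J\}$ spans an edge of $X$. Let $\gamma:Q\to X$ send $u_j$ to $\gamma_j$ and be affine on each side of $Q$. This loop is null-homotopic exactly when the machine halts.

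A \emph{label} is a triple $i=(v,j,\epsilon)$, where $v$ is a vertex of $X$, $j$ is an index modulo $6$, and $\epsilon\in\{-1,0,1\}$. It carries the vector $r_i=(u_j,\epsilon)\in\R^3$. A set of labels is \emph{admissible} if it is contained in one of the sets
\begin{align*}
\mathsf U&=\{(\gamma_j,j,\epsilon)\mid 0\le j\le5,\ \epsilon\in\{0,1\}\},\\
\mathsf D&=\{(o,j,\epsilon)\mid 0\le j\le5,\ \epsilon\in\{0,-1\}\},\\
\mathsf H&=\{\text{all labels with }\epsilon=0\},\\
\mathsf B(\tau,J)&=\tau\times J\times\{-1,0,1\},
\end{align*}
where $\tau$ is the vertex set of a simplex of $X$ and $J$ is an arc. The vectors of $\mathsf U$ and $\mathsf D$ generate the closed upper and lower half-spaces as cones, and $\mathsf U\cap\mathsf D=\emptyset$. We call the sets $\mathsf B(\tau,J)$ \emph{bridges}.

Let $T_1,\dots,T_K$ be the minimal inadmissible sets. Each has at most seven elements. Indeed, three labels suffice to witness that a set lies in none of $\mathsf U,\mathsf D,\mathsf H$. Four more suffice for the bridges, because $\tau$ and $J$ have at most three elements each.

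The unknowns are one number $a_i$ for each label and a vector $w\in\R^K$. Define
\[
s_0(w)=\sum_{l=1}^K w_l^-,\qquad s_k(w)=w_k^++\sum_{l>k}w_l^-\quad(k\in[K]).
\]
With right-hand side $(u,t,c)\in\R^2\times\R\times\R^K$, our system is
\begin{align}
\sum_i a_i^+r_i+s_0(w)\,e_3&=(u,t),\label{sys1}\\
s_k(w)-\sum_{i\in T_k}a_i^-&=c_k,\qquad k\in[K].\label{sys2}
\end{align}
In each scalar equation, each unknown occurs through at most one of its positive and negative parts, with coefficient $\pm1$. Since $2x^\pm=|x|\pm x$, multiplication by $2$ gives a GAVE with $A,B\in\{-1,0,1\}^{m\times n}$ and $b=2(u,t,c)$. Here $m=K+3$, and $n$ is $K$ plus the number of labels, so $m<n$.

\subsection{What continuity enforces}
The functions $s_k$ come from the usual way of computing a minimum one term at a time.

\begin{lemma}\label{lem-s}
The map $w\mapsto(s_0(w),\dots,s_K(w))$ is a homeomorphism from $\R^K$ onto $\{s\in\R^{K+1}\mid\min_k s_k=0\}$.
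\end{lemma}

\begin{proof}
Since $\min\{w_k^+,w_k^-\}=0$, induction on $k$ gives $\min_{l\le k}s_l(w)=\sum_{l>k}w_l^-$. Hence $\min_ks_k(w)=0$ and
\begin{equation}\label{inv}
w_k=s_k-\min_{l<k}s_l .
\end{equation}
Conversely, let $\min_ks_k=0$, put $M_k=\min_{l\le k}s_l$, and define $w$ by \eqref{inv}. Then $w_k^+=s_k-M_k$ and $w_k^-=M_{k-1}-M_k$. As $M_K=0$, summation gives $s_k(w)=s_k$ for $0\le k\le K$.
\end{proof}

At $c=0$, the equations \eqref{sys2} place no restriction on $a^+$ in an individual solution. They do restrict a continuous family of solutions.

\begin{lemma}\label{lem-force}
Let $(a,w)$ be a continuous solution map of \eqref{sys1}--\eqref{sys2}. At every right-hand side with $c=0$, we have $s_0(w)=0$ and $\supp a^+$ is admissible.
\end{lemma}

\begin{proof}
Fix $(u,t)$ and let $\varepsilon>0$. At $c=(\varepsilon,\dots,\varepsilon)$, \eqref{sys2} gives $s_k>0$ for all $k\ge1$. So $s_0=0$ by Lemma \ref{lem-s}. At $c=-(\varepsilon,\dots,\varepsilon)$, \eqref{sys2} gives $\min_{i\in T_k}a_i<0$ for all $k$. Letting $\varepsilon\to0$, we find that at $c=0$ we have $s_0=0$ and $\supp a^+$ contains no $T_k$.
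\end{proof}

\begin{proposition}\label{prop-no}
If \eqref{sys1}--\eqref{sys2} is continuously solvable, then $\gamma$ is null-homotopic.
\end{proposition}

\begin{proof}
Restrict a continuous solution map to $c=0$ and to the cylinder $Z=Q\times[-3,3]$, and put $\lambda=a^+$. By Lemma \ref{lem-force}, $\lambda(u,t)$ has admissible support and $\sum_i\lambda_i(u,t)r_i=(u,t)$. In particular, $\lambda\ne0$ on $Z$.

Let $Z_{\mathsf U}$, $Z_{\mathsf D}$ and $Z_{\mathsf B}$ be the sets of points at which $\supp\lambda$ lies in $\mathsf U$, in $\mathsf D$, and in some bridge, respectively. These sets are closed, and $Z_{\mathsf U}\cap Z_{\mathsf D}=\emptyset$. For $t\ne0$ the support cannot lie in $\mathsf H$. So the three sets cover a dense subset of $Z$, and hence all of $Z$.

For an arc $\{j-1,j,j+1\}$, let $\ell$ be the linear functional with $\ell(u_{j\pm1})=1$. Then $\ell(u_j)=2$ and $\ell\le2$ on $Q$. If $\supp\lambda$ lies in a bridge with this arc, then
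\[
|t|\le\sum_i\lambda_i\le\ell(u)\le2 .
\]
It follows that $Q\times\{3\}\subseteq Z_{\mathsf U}$ and $Q\times\{-3\}\subseteq Z_{\mathsf D}$.

Using barycentric coordinates, define a continuous map $\beta:Z_{\mathsf B}\cup Z_{\mathsf D}\to X$ by
\[
\beta=\frac{\sum_{(v,j,\epsilon)}\lambda_{(v,j,\epsilon)}\,v}{\sum_i\lambda_i}.
\]
It equals $o$ on $Z_{\mathsf D}$. At a point $(u,t)\in Z_{\mathsf U}\cap Z_{\mathsf B}$, there is an arc $J$ such that every label in the support has the form $(\gamma_j,j,\epsilon)$ with $j\in J$. Then $u$ lies on one of the two sides of $Q$ determined by $J$. So $\beta(u,t)$ and $\gamma(u)$ both lie on the edge spanned by $\gamma_J$.

Linear interpolation therefore gives a homotopy on $Z_{\mathsf U}\cap Z_{\mathsf B}$ between $\beta$ and the map $f(u,t)=\gamma(u)$. By Lemma \ref{lem-Borsuk}, $\beta$ extends over $Z_{\mathsf U}$ to a map that is homotopic to $f$ there. We obtain a continuous map $Z\to X$ that is constant on the bottom circle and homotopic to $\gamma$ on the top circle.
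\end{proof}

For the converse we must also handle right-hand sides with some $c_k<0$. Certain entries of $a$ are then forced to be negative, so $a$ can no longer pass through the origin as $t$ changes sign. In exchange, one of $s_1,\dots,s_K$ can be held at zero. By Lemma \ref{lem-s}, this releases the term $s_0e_3$ in \eqref{sys1}. That term supplies the height $t>0$ while the support moves from $\mathsf U$ to $\mathsf D$ through $\mathsf H$. The details are in Appendix \ref{app-yes}.

\begin{proposition}\label{prop-yes}
If $\gamma$ is null-homotopic, then \eqref{sys1}--\eqref{sys2} is continuously solvable.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Statements (ii) and (iii) follow from Propositions \ref{prop-no} and \ref{prop-yes} and Theorem \ref{thm-PL}.

For (i), let $\mathsf A=\mathsf U$ if $t\ge0$ and $\mathsf A=\mathsf D$ otherwise. Write $u$ as a nonnegative combination of two adjacent vectors $u_j$, and give these coefficients to the corresponding labels of $\mathsf A$ with $\epsilon=0$. They are at most $2\|u\|_\infty$. Give the coefficient $|t|/2$ to the two labels of $\mathsf A$ with $\epsilon\ne0$ and $j\in\{0,3\}$, and zero to the remaining labels of $\mathsf A$. This defines $a$ on $\mathsf A$. Put
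\[
a_i=-\|c\|_\infty\quad(i\notin\mathsf A),\qquad w_k=c_k+\sum_{i\in T_k}a_i^- .
\]
Each $T_k$ has between one and seven labels outside $\mathsf A$, so $0\le w_k\le8\|c\|_\infty$. Hence $s_0=0$ and $s_k=w_k$, and $(a,w)$ is a solution of norm at most $8\|(u,t,c)\|_\infty=4\|b\|_\infty$.

It remains to prove recursive enumerability. For fixed $N$, consider the statement that there is a piecewise linear solution map with at most $N$ cones, each given by at most $N$ inequalities. This is a first-order sentence over the reals, so it is decidable. By Theorem \ref{thm-PL}, testing $N=1,2,\dots$ succeeds exactly for the continuously solvable pairs.
\end{proof}

\subsection{Lipschitz constants}
For a continuously solvable pair, let $\operatorname{Lip}(A,B)$ be the infimum of the Lipschitz constants, in the $\infty$-norm, of its solution maps on $\R^m$. It is finite by Theorem \ref{thm-PL}. For square integer pairs, Cramer's rule bounds it by an exponential of a polynomial in the input length.

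\begin{corollary}\label{cor-lip}
No computable function $f$ satisfies $\operatorname{Lip}(A,B)\le f(n)$ for all continuously solvable pairs $A,B\in\{-1,0,1\}^{m\times n}$ with $m<n$. This remains true for the pairs that satisfy Theorem \ref{thm-main}(i).
\end{corollary}

\begin{proof}
Suppose that such an integer-valued $f$ exists. Take a pair from Theorem \ref{thm-main}, put $L=f(n)+1$, and enumerate $\mathbb Q^m$ as $b^1,b^2,\dots$. For $N=1,2,\dots$, decide whether there are $x^1,\dots,x^N$ with
\[
F(x^i)=b^i,\qquad\|x^i\|_\infty\le L\|b^i\|_\infty,\qquad\|x^i-x^j\|_\infty\le L\|b^i-b^j\|_\infty
\]
for all $i,j\le N$.

If the machine halts, there is an $L$-Lipschitz solution map $\varphi$. Any limit point of $(\varphi(Tb^i)/T)_{i\le N}$ as $T\to\infty$ then passes the $N$-th test. Conversely, if all tests are passed, a diagonal argument gives an $L$-Lipschitz solution map on $\mathbb Q^m$, which extends to $\R^m$. So some test fails exactly when the machine does not halt. This would make the set of non-halting machines recursively enumerable, a contradiction.
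\end{proof}

\section{Concluding remarks}
For square GAVE, unique solvability for all right-hand sides, a uniform error bound and continuous solvability are the same property. For underdetermined GAVE, the error bound still has a finite test and still yields a piecewise linear solution map. Continuous solvability is strictly weaker, and it is undecidable. Any algorithmically checkable sufficient condition for it must miss some continuously solvable systems.

Several questions remain. We do not know whether the problem is decidable when $n-m$ is fixed, even for $n=m+1$. Our lower bounds concern exact solution maps and do not address continuous maps with a small relative residual. It would also be useful to compute the vector $z$ of Theorem \ref{thm-EB} efficiently, since methods for square systems could then be applied to every GAVE with a uniform error bound.

\appendix
\section{Proof of the main results}

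\subsection{Proof of Theorem \ref{thm-PL}}\label{app-PL}
Only the implication (i)$\Rightarrow$(iv) needs proof. By homogeneity, assume that $\varphi$ is a continuous solution map on $[-2,2]^m$. We subdivide a cube adaptively, as in Cousin's lemma, and interpolate one dimension at a time.

\smallskip
\emph{Step 1: a generic grid.} Let $C_0$ range over the relatively open faces, of all dimensions, of the cubes of the grids $2^{-l}\mathbb Z^m$, $l\ge0$. Let $G$ range over the finitely many polyhedral cones $F(O(x))$. The boundary in $\R^m$ of each polyhedron $G-\overline{C_0}$ has measure zero. Choose $\theta\in(-1,1)^m$ outside all these boundaries, and call the sets $C=\theta+C_0$ \emph{cells} of level $l$. Then
\begin{equation}\label{generic}
G\cap\overline C\ne\emptyset\quad\Longrightarrow\quad G\cap C\ne\emptyset .
\end{equation}
Indeed, the hypothesis puts $\theta$ in $G-\overline{C_0}$, and hence in its interior. That interior is contained in $G-C_0$ by \cite[Corollary 6.6.2]{rock}.

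\smallskip
\emph{Step 2: a partition adapted to $\varphi$.} Call a cell $C$ \emph{tame} if there is a point $c\in\overline C$ with
\[
O(\varphi(c))\subseteq O(\varphi(b))\qquad\text{for all }b\in\overline C .
\]
By continuity, this inclusion holds for any given $c$ and all $b$ close enough to $c$.

We construct a finite partition of $\theta+[-1,1]^m$ into tame cells in which the relative boundary of each member is a union of members. Start with the cells of level $0$. To \emph{split} a member $C$ of level $l$, replace $C$, and every face of $C$ that is itself a member, by the cells of level $l+1$ that they contain. After the split, every cell of level $l+1$ in $\overline C$ is a union of members, so the boundary property is preserved. No other member of dimension at least $\dim C$ is changed.

For $k=m,m-1,\dots,1$ in turn, keep splitting the $k$-dimensional members that are not tame. Each stage ends. Otherwise, K\"onig's lemma gives an infinite nested sequence of cells that are not tame. Their closures shrink to a point $c$, which makes all sufficiently small ones tame. Cells of dimension zero are always tame, so the final partition is as required.

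\smallskip
\emph{Step 3: interpolation.} By induction on dimension, we define a piecewise affine solution map $\psi$ with the following property on each member $C$:
\begin{equation}\label{carrier}
\text{for each }b\in\overline C\text{ there is }b'\in\overline C\text{ with }\psi(b)\in O(\varphi(b')).
\end{equation}
On cells of dimension zero put $\psi=\varphi$. Let $C$ have positive dimension, let $c$ witness its tameness, and suppose that $\psi$ is defined on the relative boundary $\partial C$. The cone $F(O(\varphi(c)))$ contains $c$. By \eqref{generic}, there is $x_C\in O(\varphi(c))$ with $b_C:=F(x_C)\in C$. Define
\[
\psi\big((1-\alpha)b_C+\alpha b\big)=(1-\alpha)x_C+\alpha\psi(b),\qquad b\in\partial C,\ 0\le\alpha\le1 .
\]
This is a piecewise affine extension to $\overline C$. For $b\in\partial C$, the induction hypothesis gives $b'\in\overline C$ with $\psi(b)\in O(\varphi(b'))$. By tameness, $x_C$ lies in the same convex cone, and $F$ is linear on it. So the extension is a solution map and satisfies \eqref{carrier}.

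\smallskip
\emph{Step 4: homogenization.} The origin is an interior point of the cube. For some $\varepsilon>0$ we therefore have $\psi(b)=\psi(0)+\xi(b)$ whenever $\|b\|_\infty\le\varepsilon$, where $\xi$ is piecewise linear on $\R^m$. For $b\ne0$,
\[
\frac{\|b\|_\infty}{\varepsilon}\,\psi\Big(\frac{\varepsilon b}{\|b\|_\infty}\Big)=\frac{\|b\|_\infty}{\varepsilon}\,\psi(0)+\xi(b).
\]
The left side solves \eqref{GAVE} by homogeneity. The right side is piecewise linear and vanishes at $b=0$. \qed

\subsection{Proof of Lemma \ref{lem-zero}}\label{app-zero}
We use induction on $m$, starting from the trivial case $m=0$. Let $m\ge1$, and suppose for a contradiction that $\mathcal X_0=\{0\}$. Put
\[
\mathcal I=\{F(\xi)\mid\xi_1=0\},
\]
which is a finite union of polyhedral cones. Our assumption implies that $p_1,q_1\ne0$ and $-p_1,-q_1\notin\mathcal I$.

The reduced systems $F_{e_1}$ and $F_{-e_1}$ have $m-1$ equations and $n-1$ unknowns. Both have uniform error bounds by Proposition \ref{prop-EB}. The induction hypothesis for $F_{-e_1}$ gives $\xi\ne0$ with $\xi_1=0$ and $F(\xi)=tq_1$ for some $t\in\R$. Both $t=0$ and $t<0$ are excluded, so
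\begin{equation}\label{qinI}
q_1\in\mathcal I .
\end{equation}

Now consider
\[
V(b)=\inf\{t\in\R\mid b+tp_1\in\mathcal I\}.
\]
Since $-p_1\notin\mathcal I$, we have $V(0)=0$. Suppose that $F(\xi)=b+tp_1$ with $\xi_1=0$, and let $b'\in\R^m$. The error bound for $F_{e_1}$ gives $\xi'$ and $t'$ with $\xi_1'=0$, $F(\xi')=b'+t'p_1$ and $\|\xi'-\xi\|_2\le C\|b'-b\|_2$. Hence $|t'-t|\le C'\|b'-b\|_2$, where $C$ and $C'$ depend only on $A$ and $B$.

It follows that $V$ is finite and Lipschitz. The infimum is attained because $\mathcal I$ is closed. The epigraph of $V$ is a finite union of polyhedral cones, so $V$ is piecewise linear. Moreover,
\[
V(b+\alpha p_1)=V(b)-\alpha\quad(\alpha\in\R),\qquad V\le0\ \text{ on }\mathcal I .
\]

Suppose that $V$ is linear near $b$, with gradient $-y$. Then $y^\top p_1=1$. Choose $\xi$ with $\xi_1=0$ and $F(\xi)=b+V(b)p_1$. At $F(\xi)$ the function $V$ vanishes and is again locally linear with gradient $-y$. For $\xi'$ near $\xi$ with $\xi_1'=0$, we obtain
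\[
y^\top\big(F(\xi')-F(\xi)\big)=-V(F(\xi'))\ge0 .
\]
So $\xi$ is a local minimizer of $y^\top F$ in the variables $2,\dots,n$, and none of these indices satisfies \eqref{sign}. The index $1$ must satisfy it, which forces $y^\top q_1<0$.

Thus, outside finitely many hyperplanes, the derivative of $V$ along $q_1$ is positive. It takes finitely many values, so it is at least some $\delta>0$. Integration gives $V(b+q_1)\ge V(b)+\delta$ for $b$ outside these hyperplanes, and by continuity also for $b=0$. Hence $V(q_1)>0$, contradicting \eqref{qinI}. \qed

\subsection{Proof of Proposition \ref{prop-yes}}\label{app-yes}
We first work with points $z=(u,t,\mu)\in\R^2\times\R\times[0,\infty)$. In the last step, $\mu$ will measure how negative $c$ is. Every nonzero point of this half-space has exactly one positive multiple in the compact polyhedral set
\[
\Sigma=\big\{(u,t,\mu)\mid\mu\ge0,\ \max\{\|u\|_Q,|t|,\mu\}=1\big\}.
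\]

\smallskip
\emph{Step 1: assigning labels.} Since $X$ is connected and $\gamma$ is null-homotopic, there is a continuous map $h:Q\times[-1,\frac12]\to X$ with
\[
h(u,t)=o\quad(t\le0),\qquad h(u,\tfrac12)=\gamma(u).
\]
Let $\tau(u,t)$ be the set of vertices with the largest barycentric coordinate in $h(u,t)$. It is nonempty and spans a simplex. For $u\in Q$, let $J(u)$ be the set of $j$ such that $u$ and $u_j$ lie on a common closed side of $Q$. It is contained in an arc, and $u$ is a convex combination of the $u_j$ with $j\in J(u)$.

For $(u,t)\in Q\times[-1,1]$, define
\[
W(u,t)=\begin{cases}\tau(u,t)\times J(u),&t<\frac12,\\ \{(\gamma_j,j)\mid j\in J(u)\},&t>\frac12,\end{cases}
\]
and let $W(u,\frac12)$ be the union of these two sets. Since $\tau(u,\frac12)\subseteq\{\gamma_j\mid j\in J(u)\}$, the set $W(u,t)\times\{-1,0,1\}$ always lies in a bridge. Each $j\in J(u)$ occurs in some pair of $W(u,t)$.

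For $z=(u,t,\mu)\in\Sigma$, let $\Lambda(z)$ be the union of those sets in the following list whose conditions hold:
\[
\begin{array}{lll}
\text{(a)}& W(u,t)\times\{0\}&\text{if }u\in Q;\\
\text{(b)}& W(u,t)\times\{1\}&\text{if }u\in Q,\ t\ge0,\ \mu=0;\\
\text{(c)}& W(u,t)\times\{-1\}&\text{if }u\in Q,\ t\le0;\\
\text{(d)}& \mathsf U&\text{if }t=1;\\
\text{(e)}& \mathsf U\cap\mathsf H&\text{if }\mu=1,\ t\ge\frac12;\\
\text{(f)}& \mathsf D\cap\mathsf H&\text{if }\mu=1,\ t\le\frac12;\\
\text{(g)}& \mathsf D&\text{if }t=-1,\text{ or if }\mu=1\text{ and }t\le0 .
\end{array}
\]
All conditions involved are closed, including $v\in\tau(u,t)$ and $j\in J(u)$. So $R_i=\{z\in\Sigma\mid i\in\Lambda(z)\}$ is closed for every label $i$.

The set $\Lambda(z)$ is admissible, as the following exhaustive cases show.
\begin{itemize}
\item If $t>\frac12$, only (a), (b), (d), (e) can apply, and $\Lambda(z)\subseteq\mathsf U$.
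\item If $0\le t\le\frac12$ and $\mu=0$, only (a), (b), (c) can apply, and $\Lambda(z)$ lies in a bridge.
\item If $0<t\le\frac12$ and $\mu>0$, only (a), (e), (f) can apply, and $\Lambda(z)\subseteq\mathsf H$.
\item If $t<0$, or if $t=0$ and $\mu>0$, only (a), (c), (f), (g) can apply, and $\Lambda(z)\subseteq\mathsf D$.
\end{itemize}

We claim that for each $z\in\Sigma$ there are a vector $\lambda$ supported in $\Lambda(z)$ and a number $\rho$ with
\begin{equation}\label{rep}
\lambda\ge0,\quad\rho\ge0,\quad\sum_i\lambda_ir_i+\rho e_3=(u,t),\quad\text{and }\rho=0\text{ if }\mu=0 .
\end{equation}
If $|t|=1$, use (d) or (g) with $\rho=0$. If $\mu=1$, use (g) with $\rho=0$ for $t\le0$, and (e) or (f) with $\rho=t$ for $t>0$. In all remaining cases $u\in Q$, so the vectors in (a) generate $(u,0)$. When (b) or (c) applies, its vectors generate $(u,1)$ or $(u,-1)$, respectively. For $t\le0$, take a convex combination of (a) and (c). For $t>0$ and $\mu=0$, take a convex combination of (a) and (b). For $t>0$ and $\mu>0$, use (a) with $\rho=t$. This proves the claim.

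\smallskip
\emph{Step 2: interpolation.} By admissibility, $\bigcap_{i\in T_k}R_i=\emptyset$ for every $k$. By compactness, there is $\delta>0$ such that, for each $k$, no point of $\Sigma$ is within distance $\delta$ of all the sets $R_i$ with $i\in T_k$.

Triangulate $\Sigma$ by simplices of diameter less than $\delta$. At each vertex $z$, choose $\lambda$ and $\rho$ as in the claim, and extend them linearly over the cones spanned by the simplices. The resulting functions $\lambda(z)$ and $\rho(z)$ are continuous and satisfy \eqref{rep} on the whole half-space. For the last condition in \eqref{rep}, note that a point with $\mu=0$ is a combination only of vertices with $\mu=0$.

Let $E_i$ be the union of $\{0\}$ and the cones over the closed simplices that have a vertex in $R_i$. Then $\lambda_i$ vanishes outside $E_i$, and $\bigcap_{i\in T_k}E_i=\{0\}$ by the choice of $\delta$. Put $d_i=C\dist_{E_i}$, with $C$ so large that $\max_{i\in T_k}d_i\ge1$ on $\Sigma$ for every $k$. By homogeneity, on the whole half-space we have
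\begin{equation}\label{dprop}
\lambda_i(z)d_i(z)=0\ \text{ for all }i,\qquad\max_{i\in T_k}d_i(z)\ge\mu\ \text{ for all }k .
\end{equation}

\smallskip
\emph{Step 3: the solution map.} Given $(u,t,c)$, put $\mu=\max_kc_k^-$ and $z=(u,t,\mu)$. For $0\le\alpha\le\mu$ define
\[
g(\alpha)=\min_{k\in[K]}\Big(c_k+\sum_{i\in T_k}\min\{\alpha,d_i(z)\}\Big).
\]
If $\mu>0$, then $g(0)=-\mu$, and by \eqref{dprop} the function $g$ increases with slope at least one. So $g$ has a unique zero $\alpha^*\in[0,\mu]$. If $\mu=0$, put $\alpha^*=0$.

The number $\alpha^*$ depends continuously on $(u,t,c)$. Where $\mu=0$, this follows from $0\le\alpha^*\le\mu$. Where $\mu>0$, it follows from the uniqueness of the zero and the joint continuity of $g$ in all its arguments.

Finally, put
\[
a_i=\lambda_i(z)-\min\{\alpha^*,d_i(z)\},\qquad s_0=\rho(z),\qquad s_k=c_k+\sum_{i\in T_k}\min\{\alpha^*,d_i(z)\}.
\]
By \eqref{dprop}, $a_i^+=\lambda_i(z)$ and $a_i^-=\min\{\alpha^*,d_i(z)\}$. If $\mu=0$, then $s_0=0$ and $s_k=c_k\ge0$ for $k\ge1$. If $\mu>0$, then $s_0\ge0$ and $\min_{k\ge1}s_k=g(\alpha^*)=0$. In both cases $\min_{k\ge0}s_k=0$.

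Lemma \ref{lem-s} now gives $w$, depending continuously on $(u,t,c)$, with $s_k(w)=s_k$ for $0\le k\le K$. Equation \eqref{sys1} holds by \eqref{rep}, and \eqref{sys2} holds by the definition of $s_k$. Thus $(a,w)$ is a continuous solution map. \qed

\end{document}
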